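\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\St}{\operatorname{St}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\Skew}{\operatorname{skew}}
\newcommand{\SPD}{\operatorname{SPD}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\hU}{\hat U}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{The polar-light retraction on the Stiefel manifold:\\
a short proof from one matrix equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computing with manifold data calls for retractions that are accurate and easy to
invert. Jensen and Zimmermann showed that their polar-light retraction on the
compact real Stiefel manifold is of second order under the Euclidean metric. They
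also showed that it has a closed-form inverse when restricted to tangent vectors
whose skew-symmetric component has spectral norm below $\pi$.

This note gives a simpler proof of both statements, for all dimensions and all
base points. The retraction is characterized by one matrix equation. Reading this
equation as a polar decomposition in two ways yields the inverse and its domain.
Differentiating it twice yields the order.
\end{abstract}

\noindent\textbf{Key words.} Stiefel manifold, retraction, local coordinates,
polar decomposition

\smallskip
\noindent\textbf{MSC codes.} 15A16, 15A23, 15B10, 65F60

\section{Introduction}
To interpolate or average points on a manifold, one usually moves them to a
tangent space, computes there, and moves the result back. A retraction and its
local inverse perform these transfers. Ideally, the retraction stays close to the
Riemannian exponential and both directions are given by explicit formulas.

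On the Stiefel manifold, the polar-light retraction of Jensen and Zimmermann
\cite{JZ} meets these demands. Their main result has two parts. The map is a
local parameterization with a closed-form inverse \cite[Lemma 3.1]{JZ}, and it is
a retraction, of second order under the Euclidean metric \cite[Lemma 3.2]{JZ}.
The first part is proved at a special base point, by simplifying both
compositions of the map with its proposed inverse, and is then transported to
other base points. The second part is proved by multiplying power series and
comparing the product with an expansion of the closed-form Stiefel exponential.
We know of no other proof.

The earlier work closest to our argument is the following.
\begin{enumerate}[(1)]
\item After proving their Lemma 3.1, Jensen and Zimmermann interpret the inverse
through the polar decomposition of a $(p\times p)$-block. In their sequel on
conditioning \cite[Section 3.1]{JZ2}, they note that the inverse formula needs
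this block to be invertible, with an orthogonal polar factor that has no
eigenvalue $-1$.
\item Kaneko, Fiori and Tanaka \cite{KFT} invert the classical polar factor
retraction by treating the symmetric polar factor as an unknown, which leads to a
Lyapunov equation.
\item Absil and Malick \cite{AM} show that projecting a tangent step onto a
submanifold of Euclidean space gives a second-order retraction, because the
initial acceleration is normal. See also \cite[Sections 5.10 and 5.12]{Boumal}.
\end{enumerate}

In this note, we apply the device of (2) to the polar-light retraction. The
interpretation in (1) then becomes the proof of invertibility, and the same
equation verifies the criterion in (3). The retraction and the result belong to
\cite{JZ}; our contribution is the proof. It has the following features.
\begin{itemize}
\item The inverse is derived, at an arbitrary base point, by one chain of
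equivalences. No composition of maps is evaluated.
\item The same chain identifies the image of the parameterization, which shows
that it is open.
\item The order follows from the product rule. No series for the matrix square
root and no formula for the Stiefel exponential is needed.
\end{itemize}
No result of \cite{JZ,JZ2,KFT,AM} is used in the proofs.

\emph{Organization:} Section~\ref{sec:background} fixes notation and states the
textbook facts that we need. Section~\ref{sec:main} contains the proof and its
adaptation to the Cayley variant. Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}
Let $1\le p\le n$. We write $O(p)$, $\sym(p)$, $\Skew(p)$ and $\SPD(p)$ for the
real orthogonal, symmetric, skew-symmetric and symmetric positive definite
$(p\times p)$-matrices, and
\[
  \St(n,p)=\{U\in\R^{n\times p}\mid U^TU=I_p\}
\]
for the Stiefel manifold. The tangent vectors at $\hU\in\St(n,p)$ are the matrices
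\begin{equation}\label{eq:tangent}
  \xi=\hU A+N,\qquad A\in\Skew(p),\quad N\in\R^{n\times p},\quad \hU^TN=0.
\end{equation}
Throughout, $A=\hU^T\xi$ and $N=(I_n-\hU\hU^T)\xi$ denote these components of
$\xi$. The Euclidean metric is induced by the Frobenius inner product. Under this
metric, the normal space at $\hU$ is $\{\hU K\mid K\in\sym(p)\}$, and the
geodesics are the curves whose acceleration is everywhere normal
\cite[Section 2.2]{EAS}.

A \emph{retraction} is a smooth map $(\hU,\xi)\mapsto\varphi_{\hU}(\xi)$ from the
tangent bundle to $\St(n,p)$ such that each curve $U(t)=\varphi_{\hU}(t\xi)$ has
$U(0)=\hU$ and $\dot U(0)=\xi$. It therefore agrees to first order with the
Riemannian exponential $\Exp_{\hU}$ of every metric. It is of \emph{second order}
under a given metric if, for every $\hU$, the maps $\varphi_{\hU}$ and
$\Exp_{\hU}$ have the same quadratic Taylor polynomial at $0$.

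Under the Euclidean metric, it suffices for this that $\ddot U(0)$ is always
normal. Indeed, if $\ddot U(0)=\hU K$ with $K\in\sym(p)$, then differentiating
$U(t)^TU(t)=I_p$ twice gives $K=-\xi^T\xi$. The same applies to the geodesic
$\Exp_{\hU}(t\xi)$, so the two Taylor polynomials agree on every line through $0$.

\subsection{The polar decomposition and the principal logarithm}
We use two standard facts, both of which are also used in \cite{JZ}.
\begin{enumerate}
\item[(P)] A matrix $X\in\R^{m\times p}$ of rank $p$ has exactly one factorization
$X=WS$ with $W\in\St(m,p)$ and $S\in\SPD(p)$. Its \emph{polar factors} are
$S=(X^TX)^{1/2}$ and $W=XS^{-1}$ \cite[Theorem 8.1]{Higham}.
\item[(L)] A real square matrix without eigenvalues in $(-\infty,0]$ has exactly
one logarithm with spectrum in the strip $|\operatorname{Im}z|<\pi$. This
\emph{principal logarithm}, written $\log_m$, is real
\cite[Theorem 1.31]{Higham}.
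\end{enumerate}
The principal square root and logarithm are given by Cauchy integrals
\cite[Definition 1.11]{Higham}. Hence the polar factors and $\log_m$ are
real-analytic on the stated domains. Put
\[
  \Skew_\pi(p)=\{A\in\Skew(p)\mid \|A\|_2<\pi\},\qquad
  O_\pi(p)=\{R\in O(p)\mid \det(I_p+R)\ne0\}.
\]
By (L), the matrix exponential restricts to a bijection
\begin{equation}\label{eq:explog}
  \exp_m:\Skew_\pi(p)\to O_\pi(p)\quad\text{with inverse }\log_m .
\end{equation}
To see this, note that $A\in\Skew_\pi(p)$ has its eigenvalues in $i(-\pi,\pi)$,
so $\exp_m(A)\in O_\pi(p)$ and $\log_m(\exp_m(A))=A$. Conversely, let
$R\in O_\pi(p)$ and $A=\log_m(R)$. Then $-A^T$ is also a logarithm of $R^{-T}=R$
with spectrum in the strip. Thus $A=-A^T$ and $A\in\Skew_\pi(p)$.

\section{The polar-light retraction}\label{sec:main}
For $\hU\in\St(n,p)$ and $\xi$ as in \eqref{eq:tangent}, the polar-light map
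\cite[eq.~(3.5)]{JZ} is
\begin{equation}\label{eq:phi}
  \varphi_{\hU}(\xi)=\bigl(\hU\exp_m(A)+N\bigr)\bigl(I_p+N^TN\bigr)^{-1/2}.
\end{equation}
Since $\exp_m(A)$ is orthogonal and $\hU^TN=0$, the matrix $X=\hU\exp_m(A)+N$
satisfies $X^TX=I_p+N^TN$. So $X$ has rank $p$, and
$\varphi_{\hU}(\xi)\in\St(n,p)$ is its orthogonal polar factor. By (P), a point
$U\in\St(n,p)$ equals $\varphi_{\hU}(\xi)$ if and only if
\begin{equation}\label{eq:key}
  \boxed{\;US=\hU\exp_m(A)+N\;}\qquad\text{for some }S\in\SPD(p).
\end{equation}
Both parts of the result follow from this equation.

\begin{theorem}[Polar-light coordinates around any center]\label{thm:chart}
Let $\hU\in\St(n,p)$. Whenever $\hU^TU$ is invertible, write $\hU^TU=RH$ for its
polar decomposition, with $R\in O(p)$ and $H\in\SPD(p)$. Put
\begin{align*}
  \mathcal D&=\{\xi\in T_{\hU}\St(n,p)\mid \hU^T\xi\in\Skew_\pi(p)\},\\
  \mathcal B&=\{U\in\St(n,p)\mid \hU^TU\text{ is invertible and }R\in O_\pi(p)\}.
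\end{align*}
Then $\mathcal B$ is an open, path-connected neighborhood of
$\hU=\varphi_{\hU}(0)$ in $\St(n,p)$, and $\varphi_{\hU}:\mathcal D\to\mathcal B$
is an analytic diffeomorphism with inverse
\begin{equation}\label{eq:psi}
  \psi_{\hU}(U)=\hU\log_m(R)+(I_n-\hU\hU^T)\,UH^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\xi\in\mathcal D$ and $U\in\St(n,p)$. Multiplying by $\hU^T$ and by
$I_n-\hU\hU^T$ splits \eqref{eq:key} into the equivalent pair
\[
  \hU^TU=\exp_m(A)\,S^{-1},\qquad N=(I_n-\hU\hU^T)\,US .
\]
By (P), the first equation says precisely that $\hU^TU$ is invertible with polar
factors $R=\exp_m(A)$ and $H=S^{-1}$. By \eqref{eq:explog}, $R=\exp_m(A)$ means
that $R\in O_\pi(p)$ and $A=\log_m(R)$. Therefore
\[
  U=\varphi_{\hU}(\xi)\quad\Longleftrightarrow\quad
  U\in\mathcal B\ \text{ and }\ \xi=\psi_{\hU}(U).
\]
As $\psi_{\hU}(\mathcal B)\subset\mathcal D$ by \eqref{eq:explog}, the two maps
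are mutually inverse, and both are compositions of analytic maps. The set
$\mathcal B$ is defined by open conditions, and it is path-connected because it
is the image of the convex set $\mathcal D$.
\end{proof}

Inserting $H=(U^T\hU\hU^TU)^{1/2}$ and $R=\hU^TUH^{-1}$ into \eqref{eq:psi} gives
the closed form \cite[eq.~(3.6)]{JZ}. For
$\hU=\left[\begin{smallmatrix}I_p\\0\end{smallmatrix}\right]$, the matrix
$\hU^TU$ is the upper block of $U$ and
$\mathcal D=\Skew_\pi(p)\times\R^{(n-p)\times p}$. This case of
Theorem~\ref{thm:chart} is \cite[Lemma 3.1]{JZ}, with the image made explicit.

The proof also shows why the inverse has a closed form. For the classical polar
factor retraction, the analogue of \eqref{eq:key} is $US=\hU+\xi$. It gives
$(\hU^TU)S=I_p+A$, and eliminating $A$ leaves the Lyapunov equation of
\cite{KFT}. With an orthogonal matrix in place of $I_p+A$, the equation for $S$
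is solved by a polar decomposition.

\subsection{Retraction order}
The second part of the result is \cite[Lemma 3.2]{JZ}.

\begin{theorem}\label{thm:order}
The map $(\hU,\xi)\mapsto\varphi_{\hU}(\xi)$ is analytic on the whole tangent
bundle of $\St(n,p)$ and is a retraction, regardless of the metric. It is of
second order under the Euclidean metric.
\end{theorem}

\begin{proof}
Formula \eqref{eq:phi} is analytic in $(\hU,\xi)$ because $I_p+N^TN\in\SPD(p)$.
Along $U(t)=\varphi_{\hU}(t\xi)$, equation \eqref{eq:key} reads
\[
  U(t)S(t)=\hU\exp_m(tA)+tN,\qquad S(t)=(I_p+t^2N^TN)^{1/2}.
\]
Here $S(0)=I_p$, and $\dot S(0)=0$ because $S$ is even in $t$. The product rule
at $t=0$ gives
\[
  U(0)=\hU,\qquad \dot U(0)=\hU A+N=\xi,\qquad
  \ddot U(0)=\hU\bigl(A^2-\ddot S(0)\bigr).
\]
The first two identities show that $\varphi$ is a retraction. Both $A^2$ and
$\ddot S(0)$ are symmetric, so $\ddot U(0)$ is normal.
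\end{proof}

\subsection{The Cayley variant}
For faster evaluation, \cite[Section 3.3]{JZ} replaces $\exp_m$ and $\log_m$ by
\[
  C(A)=(I_p-\tfrac12A)^{-1}(I_p+\tfrac12A),\qquad
  L(R)=2(R-I_p)(R+I_p)^{-1}.
\]
The same proofs cover this variant.

\begin{corollary}
Replace $\exp_m$ by $C$ in \eqref{eq:phi} and $\log_m$ by $L$ in \eqref{eq:psi}.
Then Theorem~\ref{thm:chart} holds with $\mathcal D=T_{\hU}\St(n,p)$ and the same
set $\mathcal B$, and Theorem~\ref{thm:order} holds unchanged.
\end{corollary}

\begin{proof}
We used only that $\exp_m$ maps $\Skew(p)$ analytically into $O(p)$, the
bijection \eqref{eq:explog} with its analytic inverse, and the first two
derivatives of $\exp_m(tA)$ at $t=0$.

For $A\in\Skew(p)$, we have $C(A)^T=C(-A)=C(A)^{-1}$ and
$I_p+C(A)=2(I_p-\frac12A)^{-1}$. Hence $C(A)\in O_\pi(p)$ and
$C(tA)=I_p+tA+\frac12t^2A^2+\mathcal O(t^3)$. For $R\in O_\pi(p)$, we have
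$L(R)^T=L(R^{-1})=-L(R)$. Finally, $R=C(A)$ and $A=L(R)$ are both equivalent to
$A(R+I_p)=2(R-I_p)$. So $C:\Skew(p)\to O_\pi(p)$ is an analytic bijection with
analytic inverse $L$, and it takes the place of \eqref{eq:explog}.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}
The main result of \cite{JZ} follows from equation \eqref{eq:key}. For given
$\xi$, this equation is the polar decomposition of an $(n\times p)$-matrix and
defines the retraction. For given $U\in\mathcal B$, it reduces to the polar
decomposition of $\hU^TU$ and defines the inverse. Along a ray, its second
derivative shows that the initial acceleration is normal, which gives second
order under the Euclidean metric.

Peng and Gao \cite{PG} study polar retractions on manifolds of the form
$\{X\mid X^TQX=P\}$, where the polar decomposition is in general subject to
spectral conditions. It may be worth examining how much of the present argument
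carries over to that setting.

\end{document}
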